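# Exponentially Stable Gaits of Bipedal Walking Robots under High-Gain PD Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study underactuated walking robots that track a transversal periodic gait with a PD law and unlimited torques. The known guarantee for this setting is ultimate boundedness, and it needs impact-invariant outputs that depend only weakly on the unactuated coordinates. We remove both requirements and prove that the closed loop has an exponentially stable periodic orbit, with output error $O(1/k_p)$. We assume that a reduced, gain-independent return map is exponentially stable, and that the weighted decoupling matrix has its spectrum in the open right half-plane along the gait. The gains must be such that $k_d$ and $k_p/k_d$ are large and $k_d^2/k_p$ exceeds an explicit number $\kappa^*$ by a fixed margin. This number is sharp: at a fixed margin below it, exponentially small perturbations produce errors of fixed size within one step. If the matrix is symmetrizable, $k_d$ of order $\log k_p$ suffices, and with impact invariance a constant $k_d$ does. We also locate the multipliers and estimate the region of attraction.

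## 1 Introduction

Walking robots are often designed with model-based tools and then run with PD loops. A gait is computed offline and encoded in outputs, and the torques are set proportional to the output errors and their rates; see, for example, [3]. The theory for this practice is weaker than the theory for model-based feedback, as Table 1 shows.

| Work | Controller | Main conditions | Conclusion |
|---|---|---|---|
| [1], [9] | Model-based | Hybrid invariance | Exponentially stable orbit |
| [6] | PD | Hybrid invariance, weak dependence of the outputs on the unactuated coordinates, $k_d^2/k_p$ large | Ultimate boundedness |
| This paper | PD | A spectral condition, $k_d^2/k_p\ge\kappa>\kappa^*$ | Exponentially stable orbit |

*Table 1. Results for underactuated walking. Each assumes large gains and an exponentially stable reduced return map.*

The common framework is the hybrid zero dynamics (HZD) of Westervelt, Grizzle and Koditschek [14]. When impacts preserve the zero set of the outputs, a stable orbit in that set can be stabilized in the full model by feedback linearization [9] or by control Lyapunov functions [1]. When they do not, one can modify the outputs after each impact [2], [10], or work with the full Poincaré map [4].

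A PD law supplies no torque at zero error, so the designed gait is usually not a closed-loop solution. Kolathaya, Reher and Ames [8] treat the mismatch as a disturbance that is assumed to be small. The closest result to ours is Kolathaya's [6, Theorem 2]. It states that, under the conditions in Table 1, solutions starting close enough to the gait approach a small neighborhood of it. The admissible initial set in its proof shrinks as the gains grow. The later paper [7] bounds tracking errors on a specified time interval and obtains stronger bounds under kinetic symmetry. None of these results shows that the robot settles into a periodic motion.

We prove that it does. For the model of [6] and a transversal gait, we obtain the following.

- Under the conditions in Table 1, there is a locally unique, exponentially stable periodic orbit. Its output error is $O(1/k_p)$, compared with the bound $O(k_p^{-1/2})$ in [6]. If $k_p/k_d$ is held at a large fixed value, it attracts a fixed neighborhood of the nominal pre-impact state (Theorem 1).
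- For symmetrizable systems, which include those with one actuator, the rule $k_d\gtrsim\sqrt{k_p}$ of [6] is unnecessary (Theorem 1).
- Under hybrid invariance, the orbit attracts any compact part of the HZD basin along which our transversality and spectral conditions persist, once the gains are large enough (Theorem 2).
- Apart from borderline cases, the spectral condition and the threshold $\kappa^*$ are necessary for the conclusion of Theorem 1 (Theorem 3).

Our approach is to show that the rescaled Poincaré map is close to a fixed block-triangular linear map, uniformly in both gains. This structure comes from Morris and Grizzle [9], where the orbit is given and does not move with the gains. Our changes of variables are standard in singular perturbation theory [5], and serve here to control peaking [11].

**Organization.** Sections 2 and 3 set up the model, the controller and the assumptions. Section 4 states three lemmas and three theorems, which are proved in Section 5. Section 6 gives examples.

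## 2 Robot walking model and control

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and a prime for a Jacobian. A matrix is *positive stable* if all its eigenvalues have positive real part. The letters $c,C$ denote positive constants that may change from line to line. They never depend on the gains or the initial state, and neither do the constants in $O(\cdot)$. All model data are smooth.

### 2.1 Robot model

**Continuous dynamics.** The configuration is $q=(q^u,q^a)\in\mathbb R^l\times\mathbb R^m$, with $l,m\ge1$, and the state is $x=(q,\dot q)$. The swing phase obeys the Euler–Lagrange equations
$$D(q)\ddot q+H(q,\dot q)+G(q)=Bu. \tag{1}$$
Here $D\succ0$ is the inertia matrix, $H$ collects the Coriolis and centrifugal terms, and $B=[0\;\;I]^T$. Put $B_c=[I\;\;0]^T$. The robot has *kinetic symmetry* if $D$ does not depend on $q^u$.

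**Discrete dynamics.** With $h(q)$ the height of the swing foot, the domain and the guard are
$$\mathcal D=\{h\ge0\},\qquad \mathcal S=\{h=0,\ \dot h<0\}.$$
On $\mathcal S$ the state jumps to $R(x)\in\mathcal D$. As in the rigid impact model, the new configuration depends only on the old configuration.

### 2.2 Hybrid zero dynamics

The outputs are $e(q)=q^a-q^a_d(q)$. We set $v=\dot e$ and $\mathcal Z=\{x\in\mathcal D:e=v=0\}$. *Hybrid invariance* means
$$R(\mathcal S\cap\mathcal Z)\subset\mathcal Z. \tag{2}$$
When it holds, the hybrid system restricted to $\mathcal Z$ is the HZD. We assume (2) only where we say so.

### 2.3 Hybrid periodic orbits

**Definition 1.** A solution $x:[0,T]\to\mathcal D$ of (1), with $T\ge0$, is a *transversal arc* if $x(T)\in\mathcal S$ and $\max(h,\dot h)>0$ at every $t<T$.

**Assumption 1.** There is a transversal arc $x^*(t)\in\mathcal Z$, $0\le t\le T^*$, with $T^*>0$ and a continuous input $u^*(t)$, such that $R(x^*(T^*))=x^*(0)$.

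We call this arc the nominal gait $\mathcal O$, and we abbreviate $x^*(T^*)$ to $x^*$.

**Definition 2.** A closed-loop periodic orbit is *locally exponentially stable* (LES) if, for all initial states in $\mathcal D$ close enough to it, the distance to the orbit at time $t$ is at most $\alpha_1\exp(-\alpha_2t)$ times the initial distance, for some fixed $\alpha_1,\alpha_2>0$.

An orbit formed by a transversal arc is LES whenever the fixed point of its Poincaré map is exponentially stable. Indeed, the flow, the impact time and the reset are $C^1$ near the closure of the orbit, and the step durations are bounded. See also [9], [12].

## 3 PD tracking with underactuation

### 3.1 Outputs and control

Given a smooth $m\times m$ weight $W(q)$ and gains $k_p,k_d>0$, the control law and the *weighted decoupling matrix* are
$$u=-W(q)(k_pe+k_d\dot e),\qquad M(q)=e'(q)D(q)^{-1}BW(q). \tag{3}$$
The law of [6] has $W=J^T$, where $J=\partial e/\partial q^a$. Decoupled joint control has $W=I$.

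**Assumption 2.** On an open set $\mathcal N$ containing the configurations $q^*(t)$ of the gait, the map $q\mapsto(q^u,e)$ is a diffeomorphism onto its image and $M$ is invertible.

### 3.2 Zero coordinates

The usual zero coordinates are $z^0=(q^u,B_c^TD\dot q)$. Their derivative $\psi^0(e,v,z^0)$ does not contain $u$. We remove its linear dependence on $v$ by setting
$$z=z^0-N(z^0)e,\qquad N(z^0)=\partial_v\psi^0(0,0,z^0). \tag{4}$$
On $\mathcal Z$ we have $z=z^0$.

**Proposition 1.** *Under Assumption 2, $(e,v,z)$ are coordinates for $(e,z)$ near any compact subset of $\{e=0\}$ over $\mathcal N$, and for all $v$. The configuration depends only on $(e,z)$. The closed-loop swing dynamics is*
$$\dot e=v,\qquad \dot v=a(e,v,z)-M(q)(k_pe+k_dv),\qquad \dot z=\psi(e,v,z), \tag{5}$$
*where $a,\psi$ are independent of the gains and are polynomials of degree at most two in $v$. Moreover, $\partial_v\psi(0,0,z)=0$. With $f(z)=\psi(0,0,z)$ and $(e,z)$ in a compact set,*
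$$|\psi-f|\le C(|e|+|v|^2),\qquad\text{and}\qquad |\psi-f|\le C|e|(1+|v|)\ \text{ under kinetic symmetry}. \tag{6}$$

The propositions of this section are proved in the Appendix. From now on, distances are measured in the coordinates $(e,v,z)$. We write $\phi_t$ for the flow of the zero dynamics $\dot z=f(z)$. The nominal solution $z^*(t)$ and its input are continued slightly beyond $T^*$, and $z^*=z^*(T^*)$.

### 3.3 The reduced Poincaré map

At $x^*$ we have $\partial_zh\,f<0$, so $h(e,z)=0$ can be solved for one component of $z$. Let $y\in\mathbb R^{2l-1}$ collect the other components of $z-z^*$. Then $(e,v,y)$ are coordinates on $\mathcal S$ near $x^*$.

For $z$ near $z^*(0)$, let $Y(z)$ be the $y$-coordinate of $\phi_t(z)$ at the time $t$ near $T^*$ when $h=0$. With $R_z$ the $z$-component of the reset, define
$$\bar\rho(e,v,y)=Y(R_z(e,v,y)),\qquad \rho(y)=\bar\rho(0,0,y). \tag{7}$$
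The map $\rho$ fixes $0$ and depends neither on the gains nor on $W$. It is defined whether or not (2) holds.

Under (2), $\rho$ is the Poincaré map of the HZD. The stability hypothesis of [6] then says that $\rho'(0)$ has spectral radius less than one.

### 3.4 Additional assumptions on the outputs and the gains

**Assumption 3.** $M(q^*(t))$ is positive stable for $0\le t\le T^*$.

The next proposition determines how much damping is needed. The resulting stability criterion is known from second-order consensus [15].

**Proposition 2.** *For $\lambda\in\mathbb C$ and $k_p,k_d\ge0$, the roots $s_1,s_2$ of $s^2+k_d\lambda s+k_p\lambda$ satisfy $\operatorname{Re}s_1+\operatorname{Re}s_2=-k_d\operatorname{Re}\lambda$ and*
$$\operatorname{Re}s_1\operatorname{Re}s_2\,|s_1+\bar s_2|^2=k_p\left(k_d^2|\lambda|^2\operatorname{Re}\lambda-k_p(\operatorname{Im}\lambda)^2\right). \tag{8}$$
*Hence both roots have negative real part if the right side of (8) is positive, and one has positive real part if it is negative.*

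Where $M$ is positive stable, we therefore define
$$\hat\kappa(q)=\max_{\lambda\in\operatorname{spec}M(q)}\frac{(\operatorname{Im}\lambda)^2}{|\lambda|^2\operatorname{Re}\lambda},\qquad \kappa^*=\max_{0\le t\le T^*}\hat\kappa(q^*(t)). \tag{9}$$
We call $M$ *symmetrizable* near a compact set if, near that set, there is a smooth symmetric $S(q)\succ0$ such that $SM$ is symmetric positive definite.

**Proposition 3.** *For $W=J^T$, the smallness hypothesis [6, Assumption 3] implies Assumption 3 above. If Assumption 3 holds and the eigenvalues of $M$ are real and simple along the gait, as they are when $m=1$, then $M$ is symmetrizable near the gait.*

We treat three gain regimes, and fix one of them throughout.

**Definition 3.** For $\Lambda\ge4$, the gains are *$\Lambda$-admissible* if $\min(k_d,k_p/k_d)\ge\Lambda$ and the condition of the chosen regime holds:

- **(G1)** $k_d^2\ge\kappa k_p$, where $\kappa>\kappa^*$ is fixed.
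- **(G2)** $M$ is symmetrizable near the gait, and $k_d\ge\Lambda\log k_p$.
- **(G3)** $M$ is symmetrizable near the gait, and (2) holds.

A compact subset of $\mathcal N$ is *regular* in regime (G1) if $M$ is positive stable and $\hat\kappa<\kappa$ on it. It is regular in (G2) and (G3) if $M$ is symmetrizable near it.

The configurations of the gait thus form a regular set. We use the parameters
$$\Omega=k_d+\sqrt{k_p},\qquad \theta=\frac{k_d}{\Omega},\qquad \chi=(1-\theta)^2,\qquad \nu=\frac{k_p}{\Omega}=\chi\Omega,\qquad \mu=\theta\nu=\chi k_d. \tag{10}$$
The outputs decay at a rate of order $\mu$, and a position error $e$ causes a velocity peak of order at most $\nu|e|$. For admissible gains,
$$\tfrac14\min\Big(k_d,\frac{k_p}{k_d}\Big)\le\mu\le\min\Big(k_d,\frac{k_p}{k_d}\Big),\qquad 1\le\mu\le\nu\le\sqrt{k_p}\le\Omega,\qquad \nu\le\frac{\nu^2}{\mu}=\frac{k_p}{k_d}. \tag{11}$$

## 4 Main results

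Assumptions 1–3 are in force in the three lemmas. Put $g(z)=(M^{-1}a)(0,0,z)$ and $g_1=g'f$. Setting $\ddot e=0$ shows that $u^*=-Wg$ along the gait. We measure the outputs from their quasi-steady values by means of
$$\xi=\begin{bmatrix}\xi_1\\ \xi_2\end{bmatrix}=\begin{bmatrix}\nu\,(e-g(z)/k_p)\\ v-\chi g_1(z)/k_p\end{bmatrix},\qquad F(q)=\begin{bmatrix}0&\nu I\\-\Omega M&-k_dM\end{bmatrix}. \tag{12}$$
For $z$ in a compact set,
$$|e|\le\frac{|\xi|}{\nu}+\frac C{k_p},\qquad |v|\le|\xi|+\frac C{k_p},\qquad |\xi-(\nu e,v)|\le\frac C\Omega. \tag{13}$$

**Lemma 1.** *Each regular set has a neighborhood $U$ and a constant $c_1>0$ with the following property. For every admissible pair of gains, there is a smooth symmetric $P(q)$ on $U$ such that*
$$cI\preceq P\preceq CI,\qquad \|\partial_qP\|\le C,\qquad PF+F^TP\preceq-4c_1\mu P. \tag{14}$$

The second lemma describes one swing phase. Put $\omega=1/\nu$ under kinetic symmetry, and $\omega=1$ otherwise.

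**Lemma 2.** *Let $\bar z(t)$, $0\le t\le\bar T$, be a transversal arc of the zero dynamics whose configurations form a regular set. Continue it to $[0,\bar T+\delta]$ for a small $\delta>0$. There are $r,\Lambda$ such that the following holds for $\Lambda$-admissible gains.*

*Suppose that at a time $t_0$ in this interval, with $E=|\xi(t_0)|$,*
$$E\le r\mu,\qquad \omega E^2\le r\mu,\qquad |z(t_0)-\bar z(t_0)|\le r.$$
*Then the solution of (5) exists on $[t_0,\bar T+\delta]$ and satisfies*
$$|\xi(t)|\le C\left(E\exp(-c_1\mu(t-t_0))+1/k_p\right), \tag{15}$$
$$|z(t)-\phi_{t-t_0}(z(t_0))|\le C\left(\frac E{\nu\mu}+\frac{\omega E^2}{\mu}+\frac1{k_p}\right). \tag{16}$$
*If also $E\le r$ and $x(t_0)\in\mathcal D$, then the solution is a transversal arc up to its first impact time $T$, and*
$$|T-\bar T|\le C\left(|e(T)|+|z(T)-\bar z(T)|\right). \tag{17}$$

The third lemma describes the closed-loop Poincaré map $\mathcal P$. Take $c_1$ from Lemma 1 for the nominal gait, and put
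$$c_0=\frac{c_1T^*}2,\qquad \varepsilon=\frac1{k_p}+\frac{\exp(-c_0\mu)}\Omega,\qquad b=\begin{cases}1&\text{if (2) holds},\\ k_p/k_d&\text{otherwise}.\end{cases} \tag{18}$$
We always have $\varepsilon\le C/(\mu\Omega)$. In (G1) and (G2) we will see that $\varepsilon\le C/k_p$ for large $\Lambda$.

On $\mathcal S$ we use the scaled coordinates
$$X=(\eta,y),\qquad \eta=\big(\nu\,(e-g(z^*)/k_p),\,v\big),$$
and we define the gain-independent linear map
$$AX=\big(0,\ \partial_v\bar\rho(0)\,v+\rho'(0)\,y\big). \tag{19}$$

**Lemma 3.** *There are $r,\Lambda$ such that, for $\Lambda$-admissible gains, $\mathcal P$ is defined and $C^1$ on $|X|\le r/b$, and*
$$|\mathcal P(X)-AX|\le C\left(\varepsilon+|X|/\mu+b|X|^2\right). \tag{20}$$
*For every $K\ge1$ there are $\Lambda$ and $C$, now depending on $K$, such that $|X|\le K\varepsilon$ implies*
$$\|\mathcal P'(X)-A\|\le C/\mu. \tag{21}$$
*The step that follows such an $X$, of duration $T$, satisfies*
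$$|e(t)|\le C/k_p,\qquad |v(t)|\le C/\Omega,\qquad |z(t)-z^*(t)|+|T-T^*|\le C\varepsilon. \tag{22}$$

**Main theorem.** These estimates determine the closed-loop dynamics near the gait.

**Theorem 1.** *Let Assumptions 1–3 hold, fix one of the regimes (G1)–(G3), and suppose that $1$ is not an eigenvalue of $\rho'(0)$. There are $r,\Lambda,C>0$ such that the following holds for all $\Lambda$-admissible gains.*

1. *The map $\mathcal P$ has exactly one fixed point $X_k$ in $|X|\le r/b$. Its periodic orbit $\mathcal O_k$ satisfies (22) and*
$$|u(t)-u^*(t)|+|k_pWe(t)+u^*(t)|\le C\left(\exp(-c_1\mu t)+1/\nu\right). \tag{23}$$

2. *The coefficients of the characteristic polynomial of $\mathcal P'(X_k)$ are within $C/\mu$ of those of $s^{2m}\det(sI-\rho'(0))$. If $\rho'(0)$ has spectral radius greater than one, then $X_k$ is unstable.*

*Suppose further that the spectral radius of $\rho'(0)$ is less than a given $\gamma<1$. The constants can then be chosen so that, in addition:*

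3. *The orbit $\mathcal O_k$ is LES, and*
$$|\mathcal P^j(X)-X_k|\le C\gamma^j|X-X_k|\qquad\text{for } |X|\le r/b,\ j\ge0. \tag{24}$$
*It attracts every $x\in\mathcal S$ with $|x-x^*|\le rk_d/k_p$.*

4. *Every solution starting in $\mathcal D$ within $k_p^{-3/2}$ of $\mathcal O_k$, at any phase of the step, converges to $\mathcal O_k$ and satisfies $|(e,\dot e)|\le C/\Omega$ for all time.*

**Remark 1.** The gains in [6] are $k_d=k\sqrt{k_p}$, with $k$ and then $k_p$ taken large, so they belong to (G1). By (23), the order $1/k_p$ of the output error cannot be improved unless $u^*\equiv0$. The same estimate shows that the torque on $\mathcal O_k$ is bounded independently of the gains.

**Remark 2.** A smooth feedforward term $u_0(q)$ is covered by replacing $G$ with $G-Bu_0$. If $u_0(q^*(t))=u^*(t)$, then $X=0$ is a fixed point, and uniqueness gives $\mathcal O_k=\mathcal O$.

Hybrid invariance gives a larger region of attraction.

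**Theorem 2.** *Let Assumptions 1–3 and (2) hold, let $\rho'(0)$ have spectral radius less than one, and fix a regime. Let $\mathcal K\subset\mathcal Z$ be compact. Suppose that the HZD solution from each point of $\mathcal K$ consists of transversal arcs with regular configuration sets, and that its pre-impact states tend to $x^*$.*

*Then there are $r,\Lambda$ such that, for $\Lambda$-admissible gains, $\mathcal O_k$ attracts every state in $\mathcal D$ with*
$$\operatorname{dist}(z,\mathcal K)\le r,\qquad |(\nu e,\dot e)|\le rL.$$
*Here $L=1$ in general. One may take $L=\sqrt\mu$ if $h>0$ on $\mathcal K$, and $L=\mu$ if, in addition, the robot has kinetic symmetry.*

**Remark 3.** In (G1), $\mu/\nu=\theta$ is bounded below, so the last case gives a full neighborhood of $\mathcal K$ that is independent of the gains. The general case allows only $|e|\le r/\nu$. We count every ground contact as an impact, and a larger transient just after lift-off could return the foot to the ground.

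Finally, we prove a converse.

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $0<t_0<T^*$, and let $\lambda$ be an eigenvalue of $M(q^*(t_0))$. Consider either of the following cases:*

- *(a) $\operatorname{Re}\lambda<0$, with arbitrary gains;*
- *(b) $\operatorname{Re}\lambda\ge0$, with gains satisfying $k_d^2\le\bar\kappa k_p$, where $\bar\kappa>0$ is fixed and $\bar\kappa|\lambda|^2\operatorname{Re}\lambda<(\operatorname{Im}\lambda)^2$.*

*There are $\delta,c,\Lambda>0$ such that the following holds whenever $\Omega\ge\Lambda$. Every state within $\delta$ of $x^*(t_0)$ lies within $\exp(-c\Omega)$ of a state whose solution reaches $|(e,\dot e)|\ge\delta$ before the next impact.*

Take $k_d=k\sqrt{k_p}$ with $k>0$ fixed and $k_p\to\infty$, and let $\rho'(0)$ have spectral radius less than one. Then item 4 of Theorem 1 holds if $k^2>\kappa^*$. By Theorem 3 and continuity of the spectrum, it fails if $k^2<\kappa^*$, and it fails for every $k$ if Assumption 3 is violated.

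## 5 Proofs of Lemmas 1–3 and Theorems 1–3

By (11), increasing $\Lambda$ makes $\mu$ as large as we need.

**Proof of Lemma 1.** Choose $U$ with compact, regular closure. On that closure $M$ is positive stable. We construct $V=\xi^TP\xi$ and differentiate it along $\dot\xi=F\xi$ with $q$ frozen. In each case below, the first two bounds in (14) are clear from the construction, so it suffices to show $\dot V\le-c\mu|\xi|^2$.

*Heavy damping.* Let $S_0(q)\succ0$ solve $S_0M+M^TS_0=I$. Put $\beta=k_p/k_d$ and $\sigma=\xi_1+\theta\xi_2$. Then
$$\dot\xi_1=\beta(\sigma-\xi_1),\qquad \dot\sigma=\beta(\sigma-\xi_1)-k_dM\sigma.$$
For $V=|\xi_1|^2+\sigma^TS_0\sigma$ we get
$$\dot V=-2\beta|\xi_1|^2+2\beta\xi_1^T(I-S_0)\sigma+2\beta\sigma^TS_0\sigma-k_d|\sigma|^2\le-\beta|\xi_1|^2-(k_d-C_0\beta)|\sigma|^2,$$
where $C_0=\sup_U(\|I-S_0\|^2+2\|S_0\|)$.

If $k_d^2\ge(C_0+1)k_p$, then $\dot V\le-\beta(|\xi_1|^2+|\sigma|^2)$. Also $\theta\ge1/2$, so $|(\xi_1,\sigma)|$ is uniformly equivalent to $|\xi|$. Since $\beta\ge\mu$, this case is settled. For the remaining gains, $\theta\le\theta_1$ for a fixed $\theta_1<1$.

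*Remaining gains in (G1).* The matrix $F/\Omega$ depends only on $(q,\theta)$, which ranges over a compact set. Moreover,
$$\det(sI-F)=\prod_{\lambda\in\operatorname{spec}M}(s^2+k_d\lambda s+k_p\lambda).$$
By Proposition 2, $F/\Omega$ is Hurwitz on that set. Take the solution $P$ of $PF+F^TP=-\Omega I$, which is smooth in $(q,\theta)$, and use $\Omega\ge\mu$.

*Remaining gains in (G2) and (G3).* Put $Q=SM$. We use an energy with a small cross term, as in [13]:
$$V=\chi^{-1}\xi_1^TQ\xi_1+\xi_2^TS\xi_2+2\alpha\theta\,\xi_1^TS\xi_2.$$
Here $(1-\theta_1)^2\le\chi\le1$. By (10),
$$\begin{aligned}\dot V&=-2k_d\left[\xi_2^TQ\xi_2+\alpha\xi_1^TQ\xi_1+\alpha\theta\,\xi_1^TQ\xi_2-\alpha\chi\,\xi_2^TS\xi_2\right]\\&\le-2k_d\left[\tfrac\alpha2\xi_1^TQ\xi_1+(1-\tfrac\alpha2)\xi_2^TQ\xi_2-\alpha\xi_2^TS\xi_2\right].\end{aligned}$$
For a small fixed $\alpha>0$, the form $V$ is uniformly positive definite and $\dot V\le-ck_d|\xi|^2\le-c\mu|\xi|^2$. ∎

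**Proof of Lemma 2.** Choose $\delta$ so that the continued arc stays in the set $U$ of Lemma 1 and has $\dot h<0$ for $|t-\bar T|\le\delta$. We first work in the region
$$|e|\le\delta_1,\qquad |z-\bar z(t)|\le\delta_1,\qquad |\xi|\le\delta_1\mu, \tag{25}$$
where $\delta_1>0$ is small and fixed.

*Outputs.* From (12),
$$k_pe+k_dv=\Omega\xi_1+k_d\xi_2+g+\mu g_1/k_p. \tag{26}$$
Hence $\dot\xi=F\xi+w$, where
$$w_1=-\frac{\nu(1-\chi)}{k_p}g_1-\frac{g'(\psi-f)}{\Omega},\qquad w_2=(a-Mg)-\frac{\mu}{k_p}Mg_1-\frac{\chi}{k_p}g_1'\psi.$$
We have $\nu(1-\chi)\le2\mu$ and $|\psi|\le C(1+|v|^2)$. Since $a-Mg$ vanishes at $e=v=0$, we also have $|a-Mg|\le C(|e|+|v|+|v|^2)$. With (6) and (13), these give
$$|w|\le C\left(\mu/k_p+|\xi|+|\xi|^2\right),\qquad |\dot q|\le C(1+|\xi|).$$
For $V=\xi^TP(q)\xi$, Lemma 1 yields
$$\dot V\le-4c_1\mu V+C(1+|\xi|)|\xi|^2+C\mu|\xi|/k_p.$$
In (25), the second term is at most $c_1\mu V$ if $\delta_1$ is small and $\mu$ is large. The third is at most $c_1\mu V+C\mu/k_p^2$. Thus $\dot V\le-2c_1\mu V+C\mu/k_p^2$, which gives (15).

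*Zero coordinates.* By (13), (15) and $E\le\mu$,
$$\int|e|\le C\Big(\frac E{\nu\mu}+\frac1{k_p}\Big),\qquad \int|v|^2\le C\Big(\frac{E^2}\mu+\frac1{k_p}\Big),\qquad \int|e||v|\le C\Big(\frac{E^2}{\nu\mu}+\frac1{k_p}\Big).$$
The solution $\phi_{t-t_0}(z(t_0))$ stays within $Cr$ of $\bar z(t)$. So (6) and Gronwall's inequality give (16).

By (13), (15) and (16), each of $|e|$, $|z-\bar z(t)|$ and $|\xi|/\mu$ is at most $C(r+1/k_p)$. For small $r$ and large $\Lambda$, the solution therefore never reaches the boundary of (25), and the estimates hold on the whole interval.

*Impact.* The reference arc satisfies three inequalities: $\max(h,\dot h)\ge c$ for $t\le\bar T-\delta$; $\dot h\le-c$ for $|t-\bar T|\le\delta$; and $h\le-c$ at $\bar T+\delta$.

If $E\le r$, the whole state stays within $C(r+1/\mu)$ of the arc. Since $h$ and $\dot h$ are gain-independent functions of the state, the three inequalities persist with $c/2$. By the first, the solution neither leaves $\mathcal D$ nor meets $\mathcal S$ before $\bar T-\delta$. By the other two, $h$ then has exactly one zero $T$. Finally,
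$$c|T-\bar T|\le|h(0,\bar z(T))|=|h(0,\bar z(T))-h(e(T),z(T))|,$$
which gives (17). ∎

**Proof of Lemma 3.** *Gain inequalities.* In (G1), $\theta$ is bounded below, so $\nu\le C\mu$. The same is true in (G2) when $k_d^2\ge k_p$. For the other gains in (G2), $\mu\ge k_d/4$, so $\nu\le\sqrt{k_p}\le\exp(2\mu/\Lambda)$. Hence, for $\Lambda\ge4/c_0$, both regimes satisfy
$$\nu\exp(-c_0\mu)\le C/\mu,\qquad \varepsilon\le C/k_p.$$
Put $n_0=1$ if (2) holds, and $n_0=\nu$ otherwise. The second case occurs only in (G1) and (G2). With (11), we obtain in every regime
$$n_0\exp(-c_0\mu)\le\frac C\mu,\qquad n_0\varepsilon\le\frac C\Omega,\qquad b\varepsilon\le\frac C\mu,\qquad n_0\le b,\qquad n_0^2\le b\mu. \tag{27}$$

*The impact.* Let $|X|\le r/b$. Then $|e|\le|X|/\nu+C/k_p$, and the post-impact state $(e^+,v^+,z^+)$ is within $C(|X|+1/k_p)$ of $x^*(0)$.

The output $e^+$ is a function of the pre-impact configuration, and so of $(e,y)$ alone. Under (2) this function vanishes at $e=0$. Writing $\delta$ for a variation, we then have
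$$|e^+|\le C|e|,\qquad |\delta e^+|\le C(|\delta e|+|e||\delta y|). \tag{28}$$
With or without (2), it follows that
$$E=|\xi(0)|\le C(n_0|X|+1/\Omega). \tag{29}$$
So all of Lemma 2 applies for small $r$ and large $\Lambda$. The next impact is transversal and occurs at a time $T\ge T^*/2$. By the implicit function theorem, $\mathcal P$ is $C^1$.

*Proof of (20).* Write $\mathcal P(X)=(\tilde\eta,\tilde y)$. Apply the argument for (17) with $\phi_t(z^+)$ in place of $\bar z(t)$. It shows that $T$ differs from the impact time of $\phi_t(z^+)$ by at most $C(|e(T)|+|z(T)-\phi_T(z^+)|)$. With (13), (15) and (16), this gives
$$|\tilde y-Y(z^+)|\le C\left(\frac E{\nu\mu}+\frac{E^2}\mu+\frac1{k_p}\right). \tag{30}$$
Next, $\tilde\eta-\xi(T)=\big((g(z(T))-g(z^*))/\Omega,\ \chi g_1/k_p\big)$ and $|z(T)-z^*|\le C(|e(T)|+|\tilde y|)$. Therefore
$$|\tilde\eta|\le C\left(E\exp(-c_0\mu)+|\tilde y|/\Omega+1/k_p\right). \tag{31}$$
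By (27) and (29),
$$\frac E{\nu\mu}+E\exp(-c_0\mu)\le C\Big(\frac{|X|}\mu+\varepsilon\Big),\qquad \frac{E^2}\mu\le C\left(b|X|^2+\varepsilon\right).$$
Taylor's formula gives
$$Y(z^+)=\bar\rho(e,v,y)=\partial_v\bar\rho(0)v+\rho'(0)y+O(|e|+|X|^2).$$
Substituting these in (30) proves the $y$-part of (20), and in particular $|\tilde y|\le C(|X|+\varepsilon)$. Then (31) proves the $\eta$-part.

*Proof of (22).* Let $|X|\le K\varepsilon$. By (27) and (29), $E\le C/\Omega$. Lemma 2 and (13) now give (22), together with
$$\Omega|\xi(t)|\le C\left(\exp(-c_1\mu t)+1/\nu\right). \tag{32}$$
By (26), $k_pe+k_dv$ is therefore bounded throughout the step. At its end, $\Omega|\xi(T)|\le C/\mu$, so (5), (13) and (26) give
$$\nu|v(T)|+|\dot v(T)|\le C/\mu. \tag{33}$$

*Proof of (21).* Take a unit tangent vector $\delta X$ and follow its variation through the step. Put $\zeta=(\nu\,\delta e,\delta v)$. Just after the impact, $|\delta z(0)|\le C$ and $|\zeta(0)|\le Cn_0$, where we use (28) if (2) holds.

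The derivative of $M$ enters the variational equation multiplied by $k_pe+k_dv$, which is bounded. Also, $\partial_v\psi=O(1/\Omega)$ by Proposition 1 and (22). Hence
$$\dot\zeta=F\zeta+O(|\zeta|+|\delta z|),\qquad \delta\dot z=f'(z^*(t))\,\delta z+O\left(|\zeta|/\nu+|\delta z|/\Omega\right).$$
Let $Z=\max_{[0,T]}|\delta z|$. Since $\dot q$ is bounded, $V=\zeta^TP\zeta$ satisfies $\dot V\le-2c_1\mu V+CZ^2/\mu$ for large $\mu$. Thus
$$|\zeta(t)|\le C\left(n_0\exp(-c_1\mu t)+Z/\mu\right).$$
Put $\Psi(t)=\phi_t'(z^*(0))$. Since $n_0\le\nu$, variation of constants gives
$$|\delta z(t)-\Psi(t)\delta z(0)|\le C(1+Z)/\mu.$$
For large $\mu$ this forces $Z\le C$. Using (22) and (27), we conclude that
$$\zeta(T)=O(1/\mu),\qquad \delta z(T)=\Psi(T^*)\delta z(0)+O(1/\mu).$$

The variation of the impact time is $\delta T=-(\partial_eh\,\delta e(T)+\partial_zh\,\delta z(T))/\dot h$, which is bounded. By (33),
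$$\delta\tilde\eta=\zeta(T)+(\nu v(T),\dot v(T))\,\delta T=O(1/\mu).$$
Since $x(T)=x^*+O(1/\mu)$, the total variation of $z$ at the impact is
$$\delta z(T)+\psi\,\delta T=\Big(I-\frac{f\,\partial_zh}{\partial_zh\,f}\Big)\Big|_{x^*}\Psi(T^*)\,\delta z(0)+O(1/\mu).$$
The $y$-components of the leading term are exactly $Y'(z^*(0))\,\delta z(0)$. Finally, the initial state is $x^*+O(1/\mu)$, and its variation has $|\delta e|\le1/\nu$. So $\delta z(0)=\partial_vR_z(0)\,\delta v+\partial_yR_z(0)\,\delta y+O(1/\mu)$. By (7) and (19), this is (21). ∎

**Proof of Theorem 1.** *Items 1 and 2.* The characteristic polynomial of $A$ is $s^{2m}\det(sI-\rho'(0))$, so $I-A$ is invertible. Put $\mathcal R(X)=\mathcal P(X)-AX$ and $\mathcal T=(I-A)^{-1}\mathcal R$. The maps $\mathcal P$ and $\mathcal T$ have the same fixed points.

By (20), for small $r$ and large $\Lambda$ there is a constant $K_0\ge1$ such that
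$$|\mathcal T(X)|\le\tfrac12K_0\varepsilon+\tfrac12|X|\qquad\text{for }|X|\le r/b.$$
Every fixed point in this domain thus lies in the ball $|X|\le K_0\varepsilon$. By (27) the ball is contained in the domain, and $\mathcal T$ maps it into itself. On it, $\|\mathcal T'\|\le C/\mu<1$ by (21). The contraction principle gives a unique fixed point $X_k$.

Lemma 3 gives (22). Estimate (23) follows from (22), (26), (32) and the identities $k_pe=\Omega\xi_1+g$ and $u^*=-Wg$. Item 2 follows from (21), continuity of polynomial roots, and the principle of linearized instability.

*Item 3.* Choose a norm $|\cdot|_*$ in which $A$ has operator norm $\gamma_0<\gamma$. For a constant $K_1\ge1$, we estimate $\mathcal R(X)-\mathcal R(X_k)$ in two ranges.

If $|X|\le r/b$ and $|X-X_k|\ge K_1\varepsilon$, then (20) and $|X_k|\le K_0\varepsilon$ give
$$|\mathcal R(X)-\mathcal R(X_k)|\le C\left(1/K_1+1/\mu+r\right)|X-X_k|,$$
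with $C$ independent of $K_1$ and of small $r$. If $|X-X_k|\le K_1\varepsilon$, then (21) with $K=K_0+K_1$ bounds the same difference by $C_K|X-X_k|/\mu$.

Choose $K_1$ large, then $r$ small, then $\Lambda$ large. In both ranges the difference is then at most $(\gamma-\gamma_0)|X-X_k|_*$ in the norm $|\cdot|_*$. Hence
$$|\mathcal P(X)-X_k|_*\le\gamma|X-X_k|_*\qquad\text{for }|X|\le r/b.$$
Since $b|X_k|\le C/\mu$, this domain contains a $|\cdot|_*$-ball about $X_k$ that in turn contains $\{|X|\le r_1/b\}$, for a fixed $r_1>0$. That ball is invariant. This proves (24) with radius $r_1$, and so $\mathcal O_k$ is LES.

Now let $x\in\mathcal S$ with $|x-x^*|\le sk_d/k_p$. If (2) holds, then $|X|\le s+C/\Omega$ by (11). Otherwise, the post-impact state has $E\le C(\nu|x-x^*|+1/\Omega)\le C(s+1/\mu)$, and $|Y(z^+)|\le C|x-x^*|$. For small $s$, estimates (30) and (31) apply, and with (27) they give $|\mathcal P(X)|\le C(s/b+\varepsilon)$.

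In either case, for a small fixed $s$ and large $\Lambda$, the state is in $\{|X|\le r_1/b\}$ after at most one step. We rename $\min(r_1,s)$ as $r$.

*Item 4.* Perturb the point of $\mathcal O_k$ at time $t_0$ by at most $k_p^{-3/2}$. This changes $\xi$ by at most $C\nu k_p^{-3/2}\le C/k_p$. By (32), the perturbed state has
$$E\le C\left(\exp(-c_1\mu t_0)/\Omega+1/k_p\right).$$
Apply Lemma 2 from $t_0$. It shows that (22) and (32) hold until the next impact, at which $|X|\le C\varepsilon$. By (24), all later pre-impact states also satisfy $|X|\le C\varepsilon$ and converge to $X_k$. Thus (22) holds on every step. ∎

**Proof of Theorem 2.** By compactness, it suffices to find $r,\Lambda$ for a neighborhood of one point of $\mathcal K$. Compare a closed-loop solution with the HZD solution $\bar z$ from that point, using
$$d=|(\nu e,\ v,\ z-\bar z)|.$$

*The case $L=1$.* Suppose $d$ is small at the start of an arc. By Lemma 2 and (13), its value between the two pre-impact states is at most $C(d+1/\mu)$. An impact multiplies $d$ by at most $C$, because (28) holds near each of these points of $\mathcal S\cap\mathcal Z$.

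Let $r_1$ be the radius in (24), where now $b=1$. Fix $j$ such that the $j$th pre-impact state of the HZD solution is in the chart near $x^*$ and has $|y|\le r_1/2$. The corresponding closed-loop state satisfies
$$|X|\le r_1/2+C_j(d_0+1/\mu),$$
where $d_0$ is the initial value of $d$. For small $d_0$ and large $\Lambda$, (24) applies.

*The other two cases.* The first arc has $\bar T>0$, and $h\ge c$ along it on $[0,\bar T/2]$. Initially $E\le rL+C/\mu$. In both cases, therefore,
$$E/\mu+\omega E^2/\mu\le C(r+1/\mu).$$
Lemma 2 gives $|e|+|z-\bar z(t)|\le C(r+1/\mu)$. Since $h$ depends only on $(e,z)$, no impact occurs on $[0,\bar T/2]$. At time $\bar T/2$, (15) gives $|\xi|\le C/\mu$, so $d\le C(r+1/\mu)$. The case $L=1$ applies from there. ∎

**Proof of Theorem 3.** Consider two solutions starting within $2\delta$ of $x^*(t_0)$. For $t\le\delta$, and as long as $|(e,v)|\le\delta$, each remains in the convex set
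$$\mathcal B=\{|(e,v)|\le\delta,\ |z-z^*(t_0)|\le C\delta\}.$$
For small $\delta$, we have $h>0$ on $\mathcal B$. We will choose the two solutions so that they cannot both stay in $\mathcal B$ on $[0,\delta]$.

Use the fast time $\tau=\Omega t$ and the variables $(e,w,z)$, with $w=v/\Omega$. Then
$$\frac{de}{d\tau}=w,\qquad \frac{dw}{d\tau}=\frac a{\Omega^2}-M(\chi e+\theta w),\qquad \frac{dz}{d\tau}=\frac\psi\Omega.$$
On $\mathcal B$ we have $\partial_v\psi=O(\delta)$. The Jacobian of this system is therefore $A_\theta+O(\delta+1/\Omega)$, where, with $M_0=M(q^*(t_0))$,
$$A_\theta=\begin{bmatrix}0&I&0\\-\chi M_0&-\theta M_0&0\\0&0&0\end{bmatrix}.$$

Let $\theta$ range over $[0,1]$ in case (a), and over the compact subinterval where $\theta^2\le\bar\kappa\chi$ in case (b). The roots of $s^2+\theta\lambda s+\chi\lambda$ are eigenvalues of $A_\theta$, and one of them has positive real part. In case (b) this follows from (8). In case (a) it follows from the sum of the roots when $\theta>0$, and from $s^2=-\lambda$ when $\theta=0$.

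We now use a Chetaev-type argument. Fix $\theta$, and take $\alpha>0$ smaller than every positive real part in the spectrum of $A_\theta$. Then $A_\theta-\alpha I$ is hyperbolic. Combine Lyapunov forms on its unstable and stable subspaces with opposite signs. This gives a symmetric $\Pi$ and a unit vector $p_0$ such that
$$\Pi A_\theta+A_\theta^T\Pi\succ2\alpha\Pi,\qquad p_0^T\Pi p_0>0.$$
The strict matrix inequality persists near $A_\theta$. Hence finitely many triples $(\alpha,\Pi,p_0)$ cover the range of $\theta$. For small $\delta$ and large $\Omega$, the inequality of the appropriate triple holds for the Jacobian everywhere on $\mathcal B$.

Start one solution at the given state, and displace the other by $\exp(-\alpha\delta\Omega/2)\,p_0$ in the new variables. In the original variables, the displacement is at most $\Omega\exp(-\alpha\delta\Omega/2)\le\exp(-c\Omega)$.

While both solutions lie in $\mathcal B$, their difference $p$ solves a linear equation whose matrix is an average of Jacobians on $\mathcal B$. So $\frac d{d\tau}(p^T\Pi p)\ge2\alpha\,p^T\Pi p$. At $\tau=\delta\Omega$ this would give $|p|\ge c\exp(\alpha\delta\Omega/2)$, which exceeds the diameter of $\mathcal B$ for large $\Omega$. One of the two solutions therefore reaches $|(e,v)|\ge\delta$ before any impact. ∎

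## 6 Results

We illustrate the theorems with three examples that can be checked by hand.

**The two-link walker.** Here $l=m=1$, with $q^u$ the stance angle, $q^a$ the angle between the legs, and $e=q^a-q^a_d(q^u)$. As usual for a kneeless model, $h$ is chosen so that mid-swing scuffing is not an impact. We have
$$M=\frac{D_{uu}+D_{ua}\,(q^a_d)'}{\det D}\,W.$$
Take any transversal, exponentially stable HZD gait on which the numerator does not vanish. This is just the relative degree condition. One of the choices $W=\pm1$ makes $M>0$, so (G3) applies. Thus every sufficiently large fixed $k_d$ gives an LES gait for all $k_p\ge\Lambda k_d$. The walker has kinetic symmetry, so the last case of Theorem 2 is available as well.

**Steep outputs.** The next two examples are abstract models of the form in Section 2. Let $D$ be constant, let $p=(1,p^a)$, and take
$$G=-Dp,\qquad h=1-q^u,\qquad R(q,\dot q)=(q-p,\ \dot q/2),\qquad e=q^a-p^aq^u,\qquad W=I.$$
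Then
$$\ddot e=-M(k_pe+k_d\dot e),\qquad (e^+,\dot e^+)=(e,\dot e/2).$$
On $\mathcal Z$ we have $\ddot q^u=1$, and the squared pre-impact speed $(\dot q^u)^2$ evolves by $s\mapsto s/4+2$. So there is a transversal gait with $u^*=0$ and $\rho'(0)=1/4$.

First take $m=1$, $D=I$ and $p^a=\alpha$. Then $M=1$, and Theorem 1 applies for every slope $\alpha$. On the gait, the matrix that [6, Assumption 3] requires to be positive definite is
$$\begin{bmatrix}2B_e&2B_e-1\\2B_e-1&2B_e\end{bmatrix},\qquad B_e=\frac1{1+\alpha^2}.$$
Its eigenvalues are $1$ and $4B_e-1$, so that assumption fails when $|\alpha|\ge\sqrt3$. Our Assumption 3 is thus strictly weaker.

**A positive damping threshold.** Now take $m=2$, $0<\alpha\le1/2$, $p^a=(\alpha,-\alpha)$ and
$$D^{-1}=\begin{bmatrix}3&1&1\\1&1+\alpha&0\\1&0&1-\alpha\end{bmatrix}\succ0.$$
This gives
$$M=\begin{bmatrix}1&-\alpha\\ \alpha&1\end{bmatrix},\qquad \kappa^*=\frac{\alpha^2}{1+\alpha^2}.$$
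Let $k_d=k\sqrt{k_p}$. If $k^2>\kappa^*$, the gait is LES for large $k_p$ by Theorem 1.

If $k^2<\kappa^*$, the roots in Proposition 2 for $\lambda=1+i\alpha$ are fixed multiples of $\sqrt{k_p}$, with $\operatorname{Re}s_1>0>\operatorname{Re}s_2$. The corresponding $2\times2$ diagonal block of the linearized Poincaré map has trace
$$\frac{(s_1/2-s_2)\exp(s_1T^*)+(s_1-s_2/2)\exp(s_2T^*)}{s_1-s_2}.$$
Its modulus tends to infinity with $k_p$, so the gait is unstable for large $k_p$. The threshold in Theorem 1 therefore cannot be lowered in general, even if one asks only for local stability.

## 7 Conclusions

Under a spectral condition on the decoupling matrix, high-gain PD control turns a transversal gait with an exponentially stable reduced return map into a nearby exponentially stable periodic motion. The outputs need be neither impact invariant nor weakly dependent on the unactuated coordinates. For the uniform stability of Theorem 1, non-real eigenvalues force $k_d$ to grow at least like $\sqrt{k_p}$, with the exact threshold (9). Symmetrizable systems need much less damping.

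We have not decided the borderline cases where $k_d^2/k_p\to\kappa^*$ in (G1) or $\rho'(0)$ has spectral radius one, nor whether the logarithm in (G2) is necessary. As in [6], the model has no torque limits or constraints on the contact forces.

## Appendix: Proofs of Propositions 1–3

**Proof of Proposition 1.** Suppose $B_c^TD\dot q=0$ and $e'\dot q=0$. Then $D\dot q=Bp$ for some $p$, and $e'D^{-1}Bp=0$. Since $M$ is invertible, $p=0$, and so $\dot q=0$. Thus $(e,v,z^0)$ are coordinates, and $\dot q$ is linear in $(v,B_c^TD\dot q)$.

The unactuated Euler–Lagrange equations read
$$\frac d{dt}\left(B_c^TD\dot q\right)=\tfrac12\nabla_{q^u}\left(\dot q^TD\dot q\right)-B_c^TG.$$
So $\psi^0$ has degree at most two in $v$, and at most one under kinetic symmetry. Differentiating $e$ twice gives the equation for $v$.

The map $(e,z^0)\mapsto(e,z)$ is the identity on $\{e=0\}$ and has an invertible derivative there. It is therefore a diffeomorphism near any compact subset of $\{e=0\}$. It does not involve $v$, and
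$$\dot z=\psi^0-N(z^0)v-\left(N'(z^0)\psi^0\right)e.$$
This expression obeys the same degree bounds. Its $v$-derivative vanishes at $e=v=0$ by the choice of $N$. Expanding in $v$ gives $|\psi-f|\le C(|e|+|e||v|+|v|^2)$, where the last term is absent under kinetic symmetry. This implies (6). ∎

**Proof of Proposition 2.** The first identity is the formula for the sum of the roots. Write $s_j=\alpha_j+i\beta_j$. Since $k_d\lambda=-(s_1+s_2)$ and $k_p\lambda=s_1s_2$, the right side of (8) equals
$$(\alpha_1+\alpha_2)\left(|s_1|^2\alpha_2+|s_2|^2\alpha_1\right)-(\alpha_1\beta_2+\alpha_2\beta_1)^2=\alpha_1\alpha_2\left((\alpha_1+\alpha_2)^2+(\beta_1-\beta_2)^2\right).$$
This proves (8). If this quantity is positive, then $k_d\operatorname{Re}\lambda>0$, so $\alpha_1,\alpha_2$ have a negative sum and a positive product. If it is negative, they have opposite signs. ∎

**Proof of Proposition 3.** In [6] the output dynamics has the form $S_e\ddot e+\cdots=B_eJ^{-T}u$, where $S_e=(e'D^{-1}e'^T)^{-1}\succ0$. So $B_e=S_eM$ when $W=J^T$. Assumption 3 of [6] requires a block matrix with leading block $B_e+B_e^T$ to be positive definite. Hence $S_eM+M^TS_e\succ0$, and $M$ is positive stable by Lyapunov's theorem.

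For the second claim, the eigenvalues $\lambda_i$ remain real, simple and positive near the gait. Ordered by size, they have smooth spectral projections $\Pi_i$. Take $S=\sum_i\Pi_i^T\Pi_i\succ0$. Then $SM=\sum_i\lambda_i\Pi_i^T\Pi_i$ is symmetric positive definite. ∎
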